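\documentclass[10pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{\textbf{Avoiding Yule's nonsense correlation at the parametric rate: the case of arbitrary stationary Gaussian noise}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider one pair of time series of length $n$, related by $Y=\beta X+\eps$. The noise $\eps$ is a centered stationary Gaussian sequence, independent of $X$, with a completely unknown spectral measure. From the roots of a Toeplitz-plus-Hankel determinant we build a confidence set for $\beta$, and hence a test of independence, which is valid for every $n$, every such noise and every $X$. When $X$ is stationary Gaussian with an unknown nonsingular covariance matrix, the set has diameter $O(\sigma/\sqrt n)$ with high probability, provided that some symmetric filter of order at most $(1/3-\delta)n$ brings the noise-to-signal ratio below $\sigma^2$. The filter need not be known, and the constant depends only on $\delta$ and the confidence level. If the covariance of $X$ has a condition number at most exponential in $n$, it suffices that a fixed fraction larger than one third of the noise-to-signal eigenvalues be at most $\sigma^2$; the others may be arbitrarily large. The rate and the fraction one third are optimal, and validity cannot be extended to all stationary noises without losing these guarantees. We give applications to long memory, to cointegration, and to the stochastic heat equation on a fixed time horizon.
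\end{abstract}

\section{Introduction and Setup}

This paper has two aims. One is to construct a test of independence for a single pair of time series, with guaranteed level and with guaranteed power at the rate $n^{-1/2}$, when the series have different and completely unknown spectra. The other is to find how much of the signal the noise may overwhelm before every test fails. We observe $X,Y\in\R^n$ such that
\begin{equation}\label{model}
Y=\beta X+\eps,\qquad \eps\sim\mathcal N(0,B)\ \text{independent of }X,\qquad B\in\mathcal T_n .
\end{equation}
Here $\mathcal T_n$ is the set of all real symmetric positive semidefinite $n\times n$ Toeplitz matrices. Thus $\eps$ is any centered stationary Gaussian sequence. It may have long memory, spectral gaps or periodic components, and its law may change with $n$. We test
\begin{center}
$H_0$: $\beta=0$, so that $X$ and $Y$ are independent,

against

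$H_a$: $\beta\neq0$.
\end{center}

Our statistic is not a function of the empirical correlation. Put $m=\lceil n/3\rceil$, and for $x\in\C^n$ define the $m\times m$ matrix
\[
K(x)=\big(x_{i+j}+x_{i-j}\big)_{m\le i<2m,\ 0\le j<m}.
\]
Let $\tau_1,\dots,\tau_d$, with $d\le m$, be the complex roots of $z\mapsto\det K(Y-zX)$, counted with multiplicity. If this polynomial vanishes identically, we take $d=0$. For $n=1$ the only root is $Y_1/X_1$. In general, the roots will play the part of independent ratios scattered symmetrically about $\beta$, at unknown scales. To locate their center, fix $\delta\in(0,1/5]$, put $L=2048/\delta^2$, and let
\[
\chi(z)=\frac1{1+|z|},\qquad \phi(z)=\frac{\re z}{1+|z|}-\frac{\re z}{L+|z|}.
\]
For $b\in\R$ and $\lambda>0$ set
\[
M_b(\lambda)=\frac1m\sum_{k=1}^d\chi\Big(\frac{\tau_k-b}\lambda\Big),\qquad
T_b(\lambda)=\frac1m\sum_{k=1}^d\phi\Big(\frac{\tau_k-b}\lambda\Big).
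\]
The first quantity is a smoothed proportion of roots within distance $\lambda$ of $b$. The second measures their asymmetry about $b$ at that scale. We combine the scales through
\begin{equation}\label{S}
S_b=\int_0^\infty|T_b(\lambda)|\,dV_b(\lambda),\qquad V_b(\lambda)=\frac{M_b(\lambda)+M_b(L\lambda)}2 .
\end{equation}
Our confidence set consists of the $b$ for which $S_b$ is small.

The problem goes back to Yule \cite{Yule}, who saw that independent series can have a large empirical correlation. Its regression form was studied in \cite{GN,Phi}, and the variance of the Brownian nonsense correlation was computed in \cite{ESW}. Recent work builds tests within specific models: autoregressions \cite{EH}, certain non-stationary Gaussian processes \cite{EVY}, and L\'evy and transformed fractional Brownian paths \cite{Bog}. Our starting point is the paper of Douissi, Ernst and Viens \cite{DEV}. It treats two correlated Ornstein--Uhlenbeck processes with a common drift and gives polynomial bounds on the Type-II error at a fixed alternative. Its authors ask for a framework that covers stationary Gaussian processes in general, and they anticipate an obstacle from long memory.

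Three lines of earlier work address that generality. The first estimates the autocorrelation and then corrects for it or filters it out \cite{Bar,Hau,Hong}, with extensions to long memory in \cite{RH,Shao}. Its guarantees are asymptotic and need regularity of the spectra. The second is the finite-sample theory of Preinerstorfer and P\"otscher \cite{PP16,PP18,PP19} for stationary Gaussian errors. It shows that the usual autocorrelation robust tests often have size one or zero worst-case power, and it determines when their size can be controlled. The third consists of time-shift tests \cite{Har,YS}, whose level holds whenever one series is stationary. Yao and Zhou \cite{YZ} make such a test consistent against each dependent ergodic pair without common eigenfrequencies. We are not aware of a published procedure that combines validity over all of $\mathcal T_n$ with a rate that is uniform over pairs of unknown spectra.

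To describe our results, let $X\sim\mathcal N(0,A)$ with $A\in\mathcal T_n$ nonsingular. The eigenvalues $\theta_1\le\dots\le\theta_n$ of $A^{-1}B$ are the \emph{noise-to-signal eigenvalues}. Theorem \ref{main} shows that our confidence set, whose coverage needs no assumption on the law of $X$, locates $\beta$ to within a constant times $\sigma/\sqrt n$. This holds whenever some symmetric filter of order at most $(1/3-\delta)n$ would bring the noise-to-signal eigenvalues below $\sigma^2$. The filter may have a number of coefficients proportional to $n$, and it is never estimated. Theorem \ref{third} shows that, if the condition number of $A$ is at most exponential in $n$, one can take for $\sigma^2$ any fixed quantile of the $\theta_i$ above the level $1/3$. By Theorem \ref{lower}, no procedure can do this at a level below $1/3$. The same theorem shows that tests valid for all stationary sequences, such as shift tests, cannot have these uniform guarantees. Our constants are very large. The results determine rates and thresholds, and we make no claim about performance in samples of moderate size.

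Section \ref{tools} collects background. Section \ref{fluct} studies the fluctuations and the location of the roots. Section \ref{stat} contains the main theorems and the lower bounds. Section \ref{appl} gives open questions and applications, and two auxiliary lemmas are proved in the Appendix.

\section{Elements of the analysis of stationary Gaussian vectors}\label{tools}

Throughout, $N=\lceil n/2\rceil$, so that $m\le N\le 2m$. For $p\in\R^n$ we write $\hat p(\omega)=\sum_tp_te^{it\omega}$.

\begin{itemize}
\item \textbf{Sums of waves.} Every $B\in\mathcal T_n$ has the form $B_{st}=\int\cos((s-t)\omega)\,d\mu_B(\omega)$ for a finite positive measure $\mu_B$ on $[0,\pi]$; see \cite{GS}. The integrands are polynomials in $\cos\omega$ of degree at most $2N-1$. Gauss quadrature with $N$ nodes has positive weights and is exact on such polynomials \cite[Section 3.4]{Sze}. So we may assume that $\mu_B$ consists of masses $w_j\ge0$ at $N$ points $\omega_j$. Then
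\begin{equation}\label{waves}
p^\top Bp=\sum_{j=1}^Nw_j|\hat p(\omega_j)|^2 .
\end{equation}
Moreover, $\mathcal N(0,B)$ is the law of $\Phi_B\xi$, where $\xi$ is standard Gaussian in $(\R^2)^N$ and
\[
(\Phi_B\xi)_t=\sum_{j=1}^N\sqrt{w_j}\,(\xi_{j,1}\cos t\omega_j+\xi_{j,2}\sin t\omega_j).
\]

\item \textbf{Block-affine polynomials.} A polynomial $F:(\R^2)^k\to\C$ is \emph{block-affine} if it is affine in each of its $k$ blocks when the others are fixed. For a wave $x_t=a\cos t\omega+b\sin t\omega$ we have $K(x)_{ij}=2x_i\cos j\omega$. This is a column that is linear in $(a,b)$, multiplied by a fixed row. Hence
\[
\xi\mapsto\det K(\Phi_B\xi+y)\quad\text{is block-affine for every }y\in\C^n .
\]
The polynomial $\det K$ is not zero: it equals $2$ at the $m$th coordinate vector. The rank-one structure is classical in Prony-type frequency estimation \cite{Hil}. The matrix pencils of that subject \cite{HS} pair a series with its own shift, whereas ours pairs two series.

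\item \textbf{Wiener chaos.} The monomials of a block-affine $F$ are products of distinct coordinates. At a standard Gaussian $\xi$ they are orthonormal chaos variables. By the Cauchy--Schwarz inequality, for all $\zeta\in\C^{2k}$,
\begin{equation}\label{CS}
|F(\zeta)|^2\le\E|F(\xi)|^2\prod_{i=1}^{2k}(1+|\zeta_i|^2)\le e^{|\zeta|^2}\,\E|F(\xi)|^2 .
\end{equation}

\item \textbf{Symmetric filters.} A \emph{symmetric filter of order} $J<n/2$ is a real sequence $q=(q_j)_{|j|\le J}$ with $q_{-j}=q_j$ and $q_J\ne0$. Its transfer function $\hat q$ is a polynomial of degree $J$ in $\cos\omega$. It acts by $(Qx)_t=\sum_jq_jx_{t+j}$ for $J<t\le n-J$. The range $E_q$ of $Q^\top$ has dimension $n-2J$. It consists of the $p$ with $\hat p=\hat q\hat c$ for some real $c$ supported in $(J,n-J]$. For $J<m$,
\begin{equation}\label{rank}
Qx=0\quad\Longrightarrow\quad\operatorname{rank}K(x)\le J .
\end{equation}
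Indeed, $K(x)a$ lists outputs of the filter with transfer function $2\sum_{j<m}a_j\cos j\omega$. If this function is a multiple of $\hat q$, those outputs are combinations of entries of $Qx$. Such $a$ form a space of dimension $m-J$.

\item \textbf{Logarithmic potentials.} A bounded $f:\C\to\R$ is a \emph{potential} if $f(\tau)=\int g(z)\log|z-\tau|\,d^2z$, with absolute convergence for every $\tau$, for some real $g\in L^1(\C)$ with $\int g=0$. Put $\|f\|=\int|g|$. This norm is invariant under dilations of the plane. For a nonzero polynomial $D$,
\begin{equation}\label{girko}
\sum_{\tau:\,D(\tau)=0}f(\tau)=\int g(z)\log|D(z)|\,d^2z .
\end{equation}
Using this identity to study random eigenvalues is Girko's method \cite{Gir}. We also need Jensen's formula. If $\Psi(r)$ is the mean of $\log|D|$ on the circle $|z|=r$, it gives, for $R>1$,
\begin{equation}\label{jensen}
\Psi(R)-\Psi(1)\le\#\{\text{roots of $D$ with }|\tau|\le R\}\cdot\log R .
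\end{equation}
\end{itemize}

\section{Fluctuations of the roots: concentration and location}\label{fluct}

\subsection{Fluctuations of the log-determinant}

For a general polynomial $F$ of Gaussian variables, $\log|F|$ is integrable and has fluctuations at most of the order of the degree \cite{CW}. That bound is too weak for us. The block-affine structure gives the square root of the number of blocks.

\begin{theorem}\label{conc}
Let $F$ be a nonzero block-affine polynomial in $k$ blocks, and let $\xi$ be standard Gaussian. For every $s\ge-1/2$,
\begin{equation}\label{mgf}
\E\exp\big(s(\log|F(\xi)|-\E\log|F(\xi)|)\big)\le e^{ks^2}.
\end{equation}
Moreover, for every $\zeta\in\C^{2k}$,
\begin{equation}\label{sup}
\log|F(\zeta)|\le\E\log|F(\xi)|+2k+\tfrac12|\zeta|^2 .
\end{equation}
\end{theorem}

\begin{proof}
Let $Z\sim\mathcal N(0,1)$ and let $\psi(s)$ be the cumulant generating function of $\log|Z|-\E\log|Z|$. From $\E|Z|^s=2^{s/2}\Gamma(\frac{1+s}2)/\sqrt\pi$ and the product formula for $\Gamma$,
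\[
\psi(s)=\sum_{j\ge1\text{ odd}}\Big(\frac sj-\log\Big(1+\frac sj\Big)\Big),\qquad s>-1 .
\]
Since $\psi''$ decreases, so does $\psi(s)/s^2=\int_0^1(1-u)\psi''(us)\,du$. Also $\psi(-1/2)=0.224\ldots<1/4$. Thus $\psi(s)\le s^2$ for $s\ge-1/2$.

\emph{One block, real coefficients.} Either $F$ is constant, or $|F(\xi)|$ has the law of a multiple of $|a+Z|$ for some $a\ge0$. We use a square-root boundary, a classical device for Brownian motion (see \cite{She}). Let $W$ be a Brownian motion and
\[
\varrho=\inf\{t\in[0,1]:|W_t|=a\sqrt{1-t}\}.
\]
Then $\varrho<1$ almost surely, because $W_1\ne0$. By the strong Markov property and symmetry, $|W_1|=\sqrt{1-\varrho}\,|a+Z'|$, where $Z'$ is standard normal and independent of $\varrho$. Hence
\[
\log|W_1|=\tfrac12\log(1-\varrho)+\log|a+Z'|
\]
is a sum of independent integrable variables. A centered variable has moment generating function at least $1$. So the centered cumulant generating function of $\log|a+Z'|$ is at most $\psi$.

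\emph{One block, complex coefficients.} We have
\[
\log|F|=\log2+\frac1{2\pi}\int_0^{2\pi}\log|\re(e^{iu}F)|\,du .
\]
Center both sides and apply Jensen's inequality in $u$. The real case then gives \eqref{mgf} for $k=1$.

\emph{Several blocks.} Let $\E_j$ denote integration in the $j$th block only. The $j$th increment of the Doob martingale of $\log|F|$ is
\[
\Delta_j=\E\big[\log|F|-\E_j\log|F|\ \big|\ \xi_1,\dots,\xi_j\big].
\]
For almost every value of the other blocks, $F$ is a nonzero affine function of $\xi_j$. Jensen's inequality and the case $k=1$ give $\E[e^{s\Delta_j}\mid\xi_1,\dots,\xi_{j-1}]\le e^{s^2}$. This proves \eqref{mgf}.

Finally, $s=2$ gives $\log\E|F|^2\le2\E\log|F|+4k$. Together with \eqref{CS}, this proves \eqref{sup}.
\end{proof}

\subsection{Fluctuations of the statistic at the true slope}

For $z\neq0$ we have $\phi(z)=\cos(\arg z)\,(\chi(z/L)-\chi(z))$, and $\chi(z/\lambda)$ increases with $\lambda$. It follows that, for every $b$,
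\begin{equation}\label{lip}
|T_b'(\lambda)|\le2V_b'(\lambda),\qquad T_b(0+)=T_b(\infty)=0,\qquad 0\le S_b\le1 .
\end{equation}

\begin{theorem}\label{null}
In the model \eqref{model}, for every $n$, every $B\in\mathcal T_n$, every law of $X$ and every $t\ge0$,
\[
\PP(S_\beta>t)\le4\exp\Big(-\frac{nt^2}{25(3+\log L)^2}\Big).
\]
\end{theorem}

\begin{proof}
Condition on $X=x$, write $\eps=\Phi_B\xi$, and drop the index $\beta$. The numbers $\tau_k-\beta$ are the roots of $D(z)=\det K(\eps-zx)$. Each coefficient of $D$ is a polynomial in $\xi$, so it vanishes either identically or with probability zero. If $D\equiv0$, then $S=0$. Otherwise the degree $d$ and the multiplicity $d_0$ of the root $0$ are almost surely constant. We may assume $d_0<d$, since otherwise $S=0$ again.

For all but finitely many $z$, Theorem \ref{conc} applies to $U(z)=\log|D(z)|-\E\log|D(z)|$, with $k=N$. In particular, $\E|U(z)|$ is bounded. Let $f$ be a potential with density $g$, and put $\Sigma_f=\sum_kf(\tau_k-\beta)$. By Fubini's theorem, $\int gU$ converges absolutely and has mean zero. By \eqref{girko}, it differs from $\Sigma_f$ by a constant. Thus $\Sigma_f-\E\Sigma_f=\int gU$. Jensen's inequality for the probability density $|g|/\|f\|$ gives
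\begin{equation}\label{lin}
\E\exp\big(s(\Sigma_f-\E\Sigma_f)/c\big)\le e^{Ns^2}\qquad\text{for } c\ge\|f\|,\ 0\le s\le\tfrac12 .
\end{equation}

The roots may occupy arbitrarily distant scales, so we avoid a union bound over $\lambda$. Both $V$ and $\bar V=\E V$ increase continuously and strictly from $d_0/m$ to $d/m$. For $u$ between these values, let $\lambda_u=\bar V^{-1}(u)$, which is not random. By \eqref{lip},
\[
S=\int|T(V^{-1}(u))|\,du\le\int\Xi_u\,du,\qquad \Xi_u=|T(\lambda_u)|+2|V(\lambda_u)-\bar V(\lambda_u)| .
\]
Replacing $\eps$ by $-\eps$ changes the sign of every root of $D$, and $\phi$ is odd. Hence $\E T(\lambda)=0$. So $m\Xi_u$ is the largest of the four variables $\Sigma_f-\E\Sigma_f$ given by
\[
f(z)=\pm\phi(z/\lambda_u)\pm\big(\chi(z/\lambda_u)+\chi(z/(L\lambda_u))\big).
\]
By Lemma \ref{kernels} in the Appendix, these are potentials with $\|f\|\le c:=3+\log L$. From \eqref{lin}, and Jensen's inequality in $u$ over an interval of length at most $1$,
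\[
\E e^{smS/c}\le4e^{Ns^2},\qquad 0\le s\le\tfrac12 .
\]
For $t\le1$, take $s=mt/(2Nc)\le1/2$ in Markov's inequality. We obtain $\PP(S>t)\le4\exp(-m^2t^2/(4Nc^2))$, and $m^2/(4N)\ge n/24$. For $t>1$ the probability is zero.
\end{proof}

\subsection{The number of roots near the true slope}

Power requires an assumption on $X$. We only ask that it have a stationary Gaussian component:
\begin{equation}\label{G}
X=G+X',\quad G\sim\mathcal N(0,A),\quad A\in\mathcal T_n\text{ nonsingular},\quad G,X',\eps\text{ independent}.
\end{equation}
The law of $X'$ is arbitrary, and $X'=0$ is allowed. For a symmetric filter $q$, let $\nu_q(\sigma)$ be the number of eigenvalues of $(QAQ^\top)^{-1}QBQ^\top$ that exceed $\sigma^2$. Equivalently, it is the number of positive eigenvalues of the form $B-\sigma^2A$ on $E_q$. We call $\sigma>0$ \emph{admissible} if some symmetric filter $q$, of order $J$, satisfies
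\begin{equation}\label{adm}
J+\nu_q(\sigma)\le\big(\tfrac13-\delta\big)n .
\end{equation}
For instance, this holds if $QBQ^\top\preceq\sigma^2QAQ^\top$ for a filter of order at most $(1/3-\delta)n$. With $J=0$, it also holds if $\sigma^2\ge\theta_{\lceil(2/3+\delta)n\rceil}$.

\begin{theorem}\label{count}
There is $C_0=C_0(\delta)$ with the following property. Under \eqref{model} and \eqref{G}, if $\sigma$ is admissible, then with probability at least $1-2e^{-n}$ at least $\delta n/2$ roots satisfy $|\tau_k-\beta|\le C_0\sigma$.
\end{theorem}

\begin{proof}
Put $R=e^{24/\delta}$.

\emph{Step 1: reduction.} By \eqref{waves}, the form $B$ is a sum of $2N\le n+1$ squares, namely those of the real and imaginary parts of $\sqrt{w_j}\hat p(\omega_j)$. Apply Lemma \ref{select} in the Appendix on $E_q$, with the forms $\sigma^2A$ and $B$ and with $\Lambda=e^{3R^2}$. It selects $\nu_q(\sigma)$ of these linear forms. For each, multiply $\hat q$ by the corresponding factor $\cos\omega-\cos\omega_j$. The selected forms vanish on the space $E_q$ of the new filter. Therefore, after changing $q$ and multiplying $\sigma$ by $\sqrt\Lambda$, we have
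\[
J\le\big(\tfrac13-\delta\big)n,\qquad\nu_q(\sigma)\le n/R^2 .
\]
It now suffices to find $\delta n/2$ roots of $D(z)=\det K(\eps-zX)$ in the disc $|z|\le R\sigma$. Replacing $X$ by $\sigma X$, we assume $\sigma=1$. We also condition on $X'=x'$. Then $D(z)=F_z(\xi,\xi')$ for independent standard Gaussian vectors $\xi,\xi'$, where
\[
F_z(\zeta,\zeta')=\det K(\Phi_B\zeta-z\Phi_A\zeta'-zx').
\]
This polynomial is block-affine in $2N$ blocks. It is nonzero for $z\ne0$, because $\Phi_A$ has rank $n$.

\emph{Step 2: splitting the noise.} Let $\Sigma=B+R^2A$ and $\|w\|_\Sigma^2=w^*\Sigma^{-1}w$. Write $\eps=u+v$, where $u$ is the orthogonal projection of $\eps$ on $\ker Q$ for this norm. Then $\|v\|_\Sigma^2=(Q\eps)^\top(Q\Sigma Q^\top)^{-1}Q\eps$. If $\theta_i'$ are the eigenvalues of $(QAQ^\top)^{-1}QBQ^\top$, it follows that
\[
\E\|v\|_\Sigma^2=\sum_i\frac{\theta_i'}{\theta_i'+R^2}\le\frac n{R^2}+\nu_q(1)\le\frac{2n}{R^2}.
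\]
Fix complex numbers $s,z$ with $|s|=R$ and $|z|=1$, and put $w=u+s(v-zG)$. The vectors $u$ and $v$ are orthogonal, and $G$ is centered and independent of them. Hence
\[
\E\|w\|_\Sigma^2\le\tr(\Sigma^{-1}B)+2n+R^2\tr(\Sigma^{-1}A)=3n .
\]
The matrix $\Phi=[\Phi_B,\,-sz\Phi_A]$ satisfies $\Phi\Phi^*=\Sigma$. So the vector $(\zeta,\zeta')=\Phi^*\Sigma^{-1}w$ has Euclidean norm $\|w\|_\Sigma$ and is mapped to $w$ by $\Phi$. Consequently $\det K(u+s(v-zX))=F_{sz}(\zeta,\zeta')$. By \eqref{sup}, and since $4N+3n/2\le6n$,
\begin{equation}\label{upper}
\E\log|\det K(u+s(v-zX))|\le\E\log|D(sz)|+6n .
\end{equation}

\emph{Step 3: growth of the determinant.} By \eqref{rank}, $K(u)$ has rank at most $J$. The polynomial $s\mapsto\det K(u+s(v-zX))$ is therefore divisible by $s^{m-J}$. Its value at $s=1$ is $D(z)$. Let $\varpi$ be the harmonic measure of the circle $|s|=R$ seen from $1$. The logarithm of the modulus of the quotient is subharmonic, so
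\[
\log|D(z)|+(m-J)\log R\le\int\log|\det K(u+s(v-zX))|\,\varpi(ds).
\]
Let $\Psi(r)$ be the mean of $\log|D|$ on $|z|=r$. It is integrable, being at least $\log|\det K(X)|+m\log r$ and at most the logarithm of a polynomial in $|\eps|$ and $|X|$. Take expectations, use \eqref{upper}, and average over $|z|=1$. For each $s$, the point $sz$ is then uniform on the circle of radius $R$. Since $m-J\ge\delta n$,
\[
\E\Psi(R)-\E\Psi(1)\ge\delta n\log R-6n .
\]

\emph{Step 4: counting.} By \eqref{mgf} and Jensen's inequality on the circle,
\[
\E e^{\pm(\Psi(r)-\E\Psi(r))/2}\le e^{N/2}\le e^{n/2}.
\]
A one-sided deviation of $\Psi(r)$ by more than $3n$ thus has probability at most $e^{-n}$. With probability at least $1-2e^{-n}$,
\[
\Psi(R)-\Psi(1)\ge\delta n\log R-12n=\tfrac12\delta n\log R .
\]
The result follows from \eqref{jensen}.
\end{proof}

\section{Statistical applications of the fluctuations of the roots}\label{stat}

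\subsection{Confidence set, rejection region and power}

Fix $\alpha\in(0,1)$ and define
\[
c_{n,\alpha}=5(3+\log L)\sqrt{\frac{\log(4/\alpha)}n},\qquad I_\alpha=\{b\in\R:S_b\le c_{n,\alpha}\}.
\]
The corresponding rejection region for $H_0$ is $\mathcal R_\alpha=\{S_0>c_{n,\alpha}\}$. Both depend only on the data, $\alpha$ and $\delta$.

\begin{theorem}\label{main}
Consider the model \eqref{model}.
\begin{enumerate}
\item[(i)] For every $n$, every $\beta$, every $B\in\mathcal T_n$ and every law of $X$, we have $\PP(\beta\in I_\alpha)\ge1-\alpha$.
\item[(ii)] There is $C=C(\delta)$ with the following property. If \eqref{G} holds, $\sigma$ is admissible and $n\ge C\log(4/\alpha)$, then with probability at least $1-\alpha-2e^{-n}$,
\[
\beta\in I_\alpha\qquad\text{and}\qquad\sup_{b\in I_\alpha}|b-\beta|\le C\sigma\sqrt{\frac{\log(4/\alpha)}n}.
\]
\end{enumerate}
\end{theorem}

The remaining ingredient is deterministic. It says that a set of roots with a cluster cannot be nearly symmetric about two separated points. The setting resembles the estimation of a common center from independent observations with unknown unequal scales \cite{DLLZ}, but no independence is used.

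\begin{proposition}\label{det}
For any roots $\tau_1,\dots,\tau_d$, any $a,b\in\R$ and any $\rho>0$ with $M_a(\rho)\ge\delta/4$,
\[
S_a+S_b\ge\frac\delta{80L^2}\min\Big(1,\frac{|b-a|}\rho\Big).
\]
\end{proposition}

\begin{proof}
By translation and reflection, assume $a=0<b$. Put $\gamma=\delta/4$, so that $\gamma^2/64=2/L$. Let $\bar S=S_0+S_b$ and $\bar T=\sup|T_0|+\sup|T_b|$. By \eqref{lip}, for every center $c$,
\[
\sup T_c^2\le\int_0^\infty|T_cT_c'|\,d\lambda\le2S_c,\qquad\int|T_c|\,dM_c\le2S_c .
\]
In particular, $\bar T^2\le4\bar S$.

Let $\lambda\ge b$. The triangle inequality gives $M_c(\lambda)\ge M_{c'}(\lambda)/2$ for all $c,c'\in[0,b]$. By Lemma \ref{kernels}, the derivative of $\phi$ in the real direction is at least $\chi^2-1/L$. With the Cauchy--Schwarz inequality and $d\le m$, this yields
\[
T_0(\lambda)-T_b(\lambda)\ge\frac1\lambda\int_0^b\Big(M_c(\lambda)^2-\frac1L\Big)dc\ge\frac b\lambda\Big(\frac{M_b(\lambda)^2}4-\frac1L\Big).
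\]
Therefore
\begin{equation}\label{resp}
|T_0(\lambda)|+|T_b(\lambda)|\ge\frac b{L\lambda}\qquad\text{whenever }\lambda\ge b\text{ and }M_b(\lambda)\ge\gamma/4 .
\end{equation}

If $M_b(b)\ge\gamma/4$, take $\lambda=b$. Then $\bar T\ge1/L$ and $\bar S\ge1/(4L^2)$, which is enough.

Suppose instead that $M_b(b)<\gamma/4$. Then $M_0(b)<\gamma/2$, so $b<\rho$ and $M_b(\rho)\ge\gamma/2$. Choose $b<\lambda_1<\lambda_2\le\rho$ with $M_b(\lambda_1)=\gamma/4$ and $M_b(\lambda_2)=\gamma/2$. By \eqref{resp}, $b/\lambda_1\le L\bar T$. The function $r\mapsto r/(\lambda+r)^2$ is Lipschitz on $[0,\infty)$ with constant $\lambda^{-2}$, so $M_b'(\lambda)\le M_0'(\lambda)+b/\lambda^2$. Integrating \eqref{resp} against $dM_b$ over $[\lambda_1,\lambda_2]$, we obtain
\[
\frac{\gamma b}{4L\rho}\le\int|T_b|\,dM_b+\int|T_0|\,dM_0+\bar T\frac b{\lambda_1}\le2\bar S+L\bar T^2\le5L\bar S .
\]
This is the claim.
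\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Part (i) is Theorem \ref{null} with $t=c_{n,\alpha}$. On the event of Theorem \ref{count}, $M_\beta(C_0\sigma)\ge\delta n/(4m)\ge\delta/4$. Proposition \ref{det} then gives $c=c(\delta)>0$ such that, on this event,
\begin{equation}\label{key}
S_\beta+S_b\ge c\min(1,|b-\beta|/\sigma)\qquad\text{for all }b\in\R .
\end{equation}
Choose $C$ so large that $n\ge C\log(4/\alpha)$ forces $2c_{n,\alpha}<c$. If $\beta$ and $b$ both lie in $I_\alpha$, then \eqref{key} gives $|b-\beta|\le2\sigma c_{n,\alpha}/c$.
\end{proof}

The same inequality bounds the Type-II error.

\begin{corollary}\label{power}
The test $\mathcal R_\alpha$ has level $\alpha$ whenever $Y$ is centered, stationary, Gaussian and independent of $X$. There is $C=C(\delta)$ such that, under \eqref{model} and \eqref{G} and for admissible $\sigma$,
\[
\PP(\mathcal R_\alpha^c)\le6\exp\Big(-\frac nC\min\Big(1,\frac{\beta^2}{\sigma^2}\Big)\Big)
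\quad\text{whenever}\quad
\min\Big(1,\frac{\beta^2}{\sigma^2}\Big)\ge\frac{C\log(4/\alpha)}n .
\]
\end{corollary}

\begin{proof}
The level is Theorem \ref{main}(i). For large $C$, the hypothesis gives $c_{n,\alpha}<\frac c2\min(1,|\beta|/\sigma)$. If \eqref{key} holds and the test accepts, then $S_\beta>\frac c2\min(1,|\beta|/\sigma)$. Apply Theorem \ref{null} and add the probability $2e^{-n}$ that \eqref{key} may fail.
\end{proof}

\subsection{The threshold of one third}

We now remove the filter from the hypothesis. The next theorem places a mild restriction on $A$ and none on the conditioning of $B$.

\begin{theorem}\label{third}
Let $\kappa\ge1$ and $n\ge12/\delta$. Let $A,B\in\mathcal T_n$, where $A$ has condition number at most $\kappa^n$. Suppose that $\sigma>0$ and that at least $(1/3+3\delta)n$ eigenvalues of $A^{-1}B$ are at most $\sigma^2$. Then $C_1\sigma$ is admissible, with $C_1=C_1(\delta,\kappa)$. Hence, under \eqref{model} and \eqref{G}, the conclusions of Theorem \ref{main}(ii) and Corollary \ref{power} hold for this $\sigma$, with $C=C(\delta,\kappa)$.
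\end{theorem}

\begin{proof}
Let $k\le(2/3-3\delta)n$ be the number of positive eigenvalues of $B-\sigma^2A$. We will remove almost all of them with a filter of order about $k/2$. Put
\[
\eta=\delta/14,\qquad \ell=\eta n+2,\qquad\log\Lambda=\max(3,2\log(2\kappa))/\eta .
\]
Let $h=\lfloor(n-1)/2\rfloor$, and let $\mathcal P_j$ be the space of real polynomials in $y=\cos\omega$ of degree at most $j$. The vectors $p$ supported in $\{1,\dots,2h+1\}$ are exactly those with
\[
\hat p=e^{i(h+1)\omega}(f+ig\sin\omega),\qquad f\in\mathcal P_h,\ g\in\mathcal P_{h-1}.
\]
Write $A_j[f]=\int f^2\sin^{2j}\!\omega\,d\mu_A$. Then $p^\top Ap=A_0[f]+A_1[g]$ and $A_2\le A_1\le A_0$. The same holds for $B$.

\emph{Step 1: comparing $A_2$ with $A_0$.} On $\mathcal P_{h-2}$, the eigenvalues of $A_2$ relative to $A_0$ lie in $(0,1]$. We bound their product from below. Let $\Gamma$ denote Gram determinants for $A_0$. A triangular change of basis and the Hadamard--Fischer inequality give
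\[
\Gamma(1,y,\dots,y^h)\le A_0[1]\,A_0[y]\;\Gamma\big((y^2-1)y^j:0\le j\le h-2\big).
\]
The last factor is the determinant of $A_2$ on $\mathcal P_{h-2}$ in the monomial basis. Also $A_0[y]\le A_0[1]\le\lambda_{\max}(A)$. A monic polynomial in $y$ of degree $j\le h$ has a Fourier coefficient $2^{-j}$, so its squared $A_0$-norm is at least $4^{-j}\lambda_{\min}(A)$. Therefore
\[
\Gamma(1,\dots,y^h)\ge4^{-2h}\lambda_{\min}(A)^2\,\Gamma(1,\dots,y^{h-2}).
\]
The product of the eigenvalues is thus at least $(2\kappa)^{-2n}$, and at most $\eta n$ of them are below $1/\Lambda$. So there is a subspace $\mathcal G\subset\mathcal P_{h-2}$, of codimension at most $\ell$ in $\mathcal P_h$, on which $A_0\le\Lambda A_2$.

\emph{Step 2: large eigenvalues come nearly in pairs.} Let $J$ be the number of positive eigenvalues of $B_0-\Lambda\sigma^2A_0$ on $\mathcal P_h$. Let $\mathcal U$ be a subspace of dimension $J$ on which this form is positive definite. The $g\in\mathcal G$ with $g\sin^2\omega\in\mathcal U$ form a space of dimension at least $J-\ell$. For nonzero $g$ in that space,
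\[
B_1[g]\ge B_2[g]>\Lambda\sigma^2A_2[g]\ge\sigma^2A_0[g]\ge\sigma^2A_1[g].
\]
Combining these $g$ with $f\in\mathcal U$, we get a space of dimension at least $2J-\ell$ on which $B-\sigma^2A$ is positive definite. Hence $J\le(k+\ell)/2$.

\emph{Step 3: the filter.} On $\mathcal P_h$, the form $B_0$ is the sum of the squares of the $N$ linear forms $f\mapsto\sqrt{w_j}f(\cos\omega_j)$. Lemma \ref{select}, applied to $\Lambda\sigma^2A_0$ and $B_0$, selects $J$ frequencies. Let $\hat q$ be the product of the factors $y-\cos\omega_j$ over these frequencies. By the lemma, there is $\mathcal W\subset\hat q\,\mathcal P_{h-J}$, of dimension at least $h+1-J-\eta n$, on which $B_0\le\Lambda^2\sigma^2A_0$. For $g\in\mathcal W\cap\mathcal G$,
\[
B_1[g]\le B_0[g]\le\Lambda^3\sigma^2A_2[g]\le\Lambda^3\sigma^2A_1[g].
\]
The vectors $p$ with $f\in\mathcal W$ and $g\in\mathcal W\cap\mathcal G$ lie in $E_q$ and satisfy $p^\top Bp\le\Lambda^3\sigma^2p^\top Ap$. They form a space of dimension at least $n-2J-2\eta n-\ell$. Thus $\nu_q(\Lambda^{3/2}\sigma)\le2\eta n+\ell$, and
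\[
J+\nu_q(\Lambda^{3/2}\sigma)\le\frac k2+\frac72\eta n+3\le\Big(\frac13-\delta\Big)n .\qedhere
\]
\end{proof}

The next theorem shows that the rate, the fraction one third and the restriction on the law of the noise are all needed. The fraction has a simple source: a sinusoid occupies two eigenvalues of $B$, but with its unknown frequency it has three parameters.

\begin{theorem}\label{lower}
Fix $n$ and $\beta$. The following statements apply to all tests of $H_0$, including randomized ones.
\begin{enumerate}
\item[(a)] Let $X\sim\mathcal N(0,A)$ and $B=\sigma^2A$, with $A$ nonsingular and $\sigma>0$ both known. A test of level $\alpha$ has power at most $\alpha+|\beta|\sqrt n/(2\sigma)$.
\item[(b)] Let $X$ have any known law, for example $\mathcal N(0,I)$. Suppose a test has level $\alpha$ for all $B\in\mathcal T_n$. Then the infimum of its power at $\beta$, over Gaussian noises that are sums of $m=\lceil n/3\rceil$ waves, is at most $\alpha$.
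\item[(c)] Suppose a test has level $\alpha$ for all pairs of independent, centered, strictly stationary sequences. Let $\sigma>0$, $X\sim\mathcal N(0,A)$ and $B=\sigma^2A$. Then the infimum of its power at $\beta$, over nonsingular $A\in\mathcal T_n$, is at most $\alpha$.
\end{enumerate}
\end{theorem}

For the noises in (b), at least $(n-4)/3$ noise-to-signal eigenvalues are \emph{zero}. For $n\ge5$, a symmetric filter of order $\lceil n/3\rceil$ removes these noises entirely. Yet no value of $\beta$ can be detected uniformly. So $1/3$ cannot be increased in \eqref{adm}, and it cannot be decreased in Theorem \ref{third}.

\begin{proof}
(a) The Kullback--Leibler divergence between the two laws is $\frac12\beta^2\tr(B^{-1}A)=n\beta^2/(2\sigma^2)$. Apply Pinsker's inequality.

(b) Let $\omega_1,\dots,\omega_m$ be uniform on $(0,\pi)$, and let $c_1,\dots,c_m$ be standard complex Gaussian, all independent. Put $W_t=\sum_j\re(c_je^{it\omega_j})$. We claim that $W$ has a density on $\R^n$. The map $(\omega,c)\mapsto W$ is real analytic on a connected open set. It is therefore enough to find one point at which its differential has rank $n$.

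Take distinct $\omega_j$. A vector $p$ annihilates the range of the differential if and only if $\hat p(\omega_j)=0$ and $\re(c_j\hat p'(\omega_j))=0$ for all $j$. The first conditions say that $\hat p=\hat q\hat r$, where $\hat q=\prod_j(\cos\omega-\cos\omega_j)$ and $r$ is real and supported in $(m,n-m]$. These $r$ form a fixed space of dimension at most $m$. The second conditions then read $\re(\tilde c_j\hat r(\omega_j))=0$, where $\tilde c_j=c_j\hat q'(\omega_j)$ may be prescribed freely. A nonzero $\hat r$ has finitely many zeros in $(0,\pi)$. So we can choose the pairs $(\omega_j,\tilde c_j)$ one at a time, with distinct frequencies, each lowering the dimension of the solution space until it is zero. This proves the claim.

For $\rho>0$, the law of $\rho W$ is a mixture of the Gaussian laws in the statement. Given $X$, the total variation distance between $\beta X+\rho W$ and $\rho W$ equals that between $W+\beta X/\rho$ and $W$. It tends to zero as $\rho\to\infty$, by continuity of translations in $L^1$. By dominated convergence, the average power is at most $\alpha+o(1)$.

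(c) Let $g$ be the centered stationary Gaussian process on $\R$ with covariance $e^{-t^2/2}$. It is smooth, and $Z=(g^{(j)}(0))_{0\le j<n}$ is nondegenerate. For $h>0$, take for $A$ the covariance of $(g(h),\dots,g(nh))$. Let $\nabla_h$ be the linear bijection of $\R^n$ whose $j$th coordinate, for $0\le j<n$, is $h^{-j}$ times the $j$th forward difference at time $1$. Under the alternative, $(\nabla_hX,\nabla_hY)$ is centered Gaussian. As $h\to0$, its covariance tends to that of the nondegenerate law $\Pi$ of $(Z,\beta Z+\sigma Z')$, where $Z'$ is an independent copy of $Z$. So it converges to $\Pi$ in total variation.

We now construct a mixture of null laws with the same limit. Let $\ell=\lceil h^{-1/2}\rceil$. For $a\in\R^n$, consider the sequence of period $\ell$ that equals $\sum_{j<n}a_j(th)^j/j!$ for $0<t<\ell$, with the value at $t=0$ chosen to make its mean zero. A uniform random shift makes it stationary and centered. For fixed $(a,a')$, two such sequences with independent shifts form a null pair. Now draw $(a,a')$ from $\Pi$.

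With probability at least $1-2n/\ell$, neither observed window contains the exceptional point of the period. Given such shifts, $(\nabla_hX,\nabla_hY)$ is the image of $(a,a')$ under a linear map. Since $\ell h\to0$, this map tends to the identity, uniformly in the shifts. The mixture thus converges to $\Pi$ in total variation, and the power is at most $\alpha+o(1)$.
\end{proof}

\section{Future directions and applications}\label{appl}

\subsection{Future directions}

Without a restriction on the condition number of $A$, our results place the critical quantile of the $\theta_i$ between $1/3$ and $2/3$. We do not know its exact value in that case, although the filter condition \eqref{adm} is sharp for every nonsingular $A$.

The constant $C(\delta)$ from our proof is doubly exponential in $1/\delta$, and the test is conservative. A central limit theorem for the linear statistics in \eqref{lin}, uniform over $\mathcal T_n$, would be a step towards a sharper calibration. Finally, we have proved power only against alternatives of the form \eqref{model}. Several correlated regressors and unknown distributed lags remain open.

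\subsection{Applications: long memory, cointegration and a stochastic PDE}

In these examples $\delta=1/6$, so that $C$ is an absolute constant.

\begin{itemize}
\item \textbf{Correlated paths with any memory.} The stationary version of the model in \cite{DEV} is $Y=rX+\sqrt{1-r^2}X_0$, where $X_0$ is an independent copy of $X$. Here $\sigma=1$ is admissible for every nonsingular $A\in\mathcal T_n$. By Corollary \ref{power}, one two-sided test has Type-II error at most $6e^{-nr^2/C}$ for all $r$ with $nr^2\ge C\log(4/\alpha)$.

\item \textbf{Different memories.} Let $X$ be stationary Gaussian with variance $v_X$ and one-step prediction error variance $v_0>0$. Let the noise have variance $v>0$ and any spectral measure. We have $\det A\ge v_0^n$, and Hadamard's inequality gives $\det(A+(v_X/v)B)\le(2v_X)^n$. So $\prod_i(1+v_X\theta_i/v)\le(2v_X/v_0)^n$, and at most $n/6$ of the $\theta_i$ exceed
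\[
\sigma^2=(v/v_X)(2v_X/v_0)^6 .
\]
This $\sigma$ is admissible for every $n$. In particular, the rate is $n^{-1/2}$ for two fractional Gaussian noises with any two unknown Hurst indices.

\item \textbf{Trends and cointegration.} A fixed finite linear filter, followed by regular subsampling, preserves the model \eqref{model}. Unknown means, polynomial trends and unit roots of bounded order can therefore be removed by differencing. Subsampling can also improve the rate. Let $X$ be a standard Gaussian random walk and let $B\preceq vI$. Take $k+1$ consecutive blocks of length $\ell=\lfloor n/(k+1)\rfloor$, and form the $k$ differences of consecutive block sums. The new regressor is a moving average of order one, with variance $\ell(2\ell^2+1)/3$ and lag-one covariance $\ell(\ell^2-1)/6$. Its covariance is thus at least $(\ell^3/3)I$, while that of the new noise is at most $4\ell vI$. Hence $\sigma=\sqrt{12v}/\ell$ is admissible. With $k=\lceil C\log(4/\alpha)\rceil$, Theorem \ref{main} gives diameter $O(1/n)$ with probability at least $1-\alpha-2e^{-k}$. Coverage still holds for all $B\in\mathcal T_n$.

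\item \textbf{The stochastic heat equation on a fixed horizon.} The analysis of this equation in \cite{DEV} lets the time horizon grow. We keep it fixed and use stationary solutions,
\[
U(t,x)=\sum_{k\ge1}\sqrt{\lambda_k}\,\sin(kx)\,u_k(t),\qquad du_k=-ak^2u_k\,dt+dw_k,
\]
where $a>0$, $\sum_k\lambda_k/k^2<\infty$, and the $w_k$ are independent Brownian motions. Let $\tilde U$ be an independent solution with parameters $\tilde a>0$ and $\tilde\lambda_k\le\lambda_k$. Suppose that $U$ and $\beta U+\tilde U$ are read at $n$ equally spaced times, at one site $x$ where $U$ has positive variance. The temporal spectral density of $U(\cdot,x)$ is
\[
\frac1{2\pi}\sum_k\frac{\lambda_k\sin^2(kx)}{a^2k^4+\omega^2}>0 .
\]
So $A$ is nonsingular, and a termwise comparison gives $B\preceq\sigma^2A$ with $\sigma=\max(1,a/\tilde a)$. Theorem \ref{main} and Corollary \ref{power} apply with this $\sigma$, however short the horizon. None of $a$, $\tilde a$, $\lambda_k$, $\tilde\lambda_k$ needs to be known.
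\end{itemize}

\section{Appendix}

The first lemma is a maximal-volume selection argument, of the kind used in low-rank approximation \cite{DRVW}.

\begin{lemma}\label{select}
Let $E$ be a real vector space of dimension at most $n$, with a positive definite quadratic form $\mathsf a$. Let $\mathsf b=\sum_jf_j^2$ be a sum of at most $n+1$ squares of linear forms. Suppose that $\mathsf b-\mathsf a$ has exactly $k$ positive eigenvalues. Then one can select $k$ of the $f_j$ with the following property. For every $\Lambda>1$, on any subspace where the selected forms vanish, $\mathsf b-\Lambda\mathsf a$ has at most $3n/\log\Lambda$ positive eigenvalues.
\end{lemma}

\begin{proof}
Use $\mathsf a$ to regard the $f_j$ as Euclidean vectors. Let $\Gamma(I)$ be the Gram determinant of $(f_j)_{j\in I}$. Let $t_i$ be the eigenvalues of $\mathsf b$, and let $\Theta$ be the product of the $k$ that exceed $1$. By the Cauchy--Binet formula, $\sum_{|I|=j}\Gamma(I)$ is the $j$th elementary symmetric function of the $t_i$. Hence
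\[
\sum_{|I|=k}\Gamma(I)\ge\Theta,\qquad\sum_I\Gamma(I)=\prod_i(1+t_i)\le2^n\Theta .
\]
Choose $I$ with $|I|=k$ and $\Gamma(I)\ge2^{-n-1}\Theta$. On the common kernel of $(f_j)_{j\in I}$, the form $\mathsf b$ is the sum of squares given by the projections of the other $f_j$. Its eigenvalues $t_i'$ therefore satisfy
\[
\prod_i(1+t_i')=\sum_{I'\supseteq I}\frac{\Gamma(I')}{\Gamma(I)}\le2^{2n+1}\le e^{3n}.
\]
At most $3n/\log\Lambda$ of them exceed $\Lambda$. Restriction to a smaller subspace cannot increase this number.
\end{proof}

\begin{lemma}\label{kernels}
The functions $\chi$ and $\phi$ are potentials, with $\|\chi\|=1/2$ and $\|\phi\|\le\frac2\pi(2+\log L)$. Moreover, with $x=\re z$, we have $\partial_x\phi\ge\chi^2-1/L$.
\end{lemma}

\begin{proof}
Write $r=|z|$. Both functions are Lipschitz, and smooth away from $0$. At infinity they are $O(r^{-1})$, their gradients are $O(r^{-2})$ and their Laplacians are $O(r^{-3})$. Near $0$ their Laplacians are $O(r^{-1})$. By Green's formula, each is a potential whose density is its Laplacian divided by $2\pi$.

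The norm of $\chi$ is the total variation of $r\,\partial_r\chi=-r/(1+r)^2$, which is $1/2$. For $c>0$,
\[
\Delta\frac x{c+r}=-\frac xr\Big(\frac{2c}{(c+r)^3}+\frac1{(c+r)^2}\Big).
\]
The bound on $\|\phi\|$ follows from $\int_0^{2\pi}|\cos u|\,du=4$ and
\[
\int_0^\infty\frac{2cr\,dr}{(c+r)^3}=1,\qquad\int_0^\infty\Big(\frac r{(1+r)^2}-\frac r{(L+r)^2}\Big)dr=\log L .
\]
Finally, $\partial_x\frac x{c+r}=\frac1{c+r}-\frac{x^2}{r(c+r)^2}$ lies between $c/(c+r)^2$ and $1/c$. Use the lower bound for $c=1$ and the upper bound for $c=L$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{Bar} M. S. Bartlett. Some aspects of the time-correlation problem in regard to tests of significance. \emph{J. Roy. Statist. Soc.} 98 (1935).
\bibitem{Bog} E. Boguslavskaya. Testing independence from one pair of paths. arXiv:2612.50788.
\bibitem{CW} A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. \emph{Math. Res. Lett.} 8 (2001).
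\bibitem{DRVW} A. Deshpande, L. Rademacher, S. Vempala and G. Wang. Matrix approximation and projective clustering via volume sampling. \emph{Theory Comput.} 2 (2006).
\bibitem{DLLZ} L. Devroye, S. Lattanzi, G. Lugosi and N. Zhivotovskiy. On mean estimation for heteroscedastic random variables. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 59 (2023).
\bibitem{DEV} S. Douissi, P. Ernst and F. Viens. Asymptotics of Yule's nonsense correlation for Ornstein--Uhlenbeck paths: The correlated case. arXiv:2504.17175.
\bibitem{EH} P. A. Ernst and D. Huang. Exact and asymptotic distribution theory for the empirical correlation of two AR(1) processes with Gaussian increments. arXiv:2310.08575.
\bibitem{ESW} P. A. Ernst, L. A. Shepp and A. J. Wyner. Yule's ``nonsense correlation'' solved! \emph{Ann. Statist.} 45 (2017).
\bibitem{EVY} P. A. Ernst, F. G. Viens and S. Yan. Tests of independence for pairs of paths of non-stationary Gaussian processes. arXiv:2510.23563.
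\bibitem{Gir} V. L. Girko. Circular law. \emph{Theory Probab. Appl.} 29 (1985).
\bibitem{GN} C. W. J. Granger and P. Newbold. Spurious regressions in econometrics. \emph{J. Econometrics} 2 (1974).
\bibitem{GS} U. Grenander and G. Szeg\H o. \emph{Toeplitz Forms and Their Applications}. University of California Press, 1958.
\bibitem{Har} K. D. Harris. A shift test for independence in generic time series. Preprint, 2020.
\bibitem{Hau} L. D. Haugh. Checking the independence of two covariance-stationary time series: a univariate residual cross-correlation approach. \emph{J. Amer. Statist. Assoc.} 71 (1976).
\bibitem{Hil} F. B. Hildebrand. \emph{Introduction to Numerical Analysis}. McGraw-Hill, 1956.
\bibitem{Hong} Y. Hong. Testing for independence between two covariance stationary time series. \emph{Biometrika} 83 (1996).
\bibitem{HS} Y. Hua and T. K. Sarkar. Matrix pencil method for estimating parameters of exponentially damped/undamped sinusoids in noise. \emph{IEEE Trans. Acoust. Speech Signal Process.} 38 (1990).
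\bibitem{Phi} P. C. B. Phillips. Understanding spurious regressions in econometrics. \emph{J. Econometrics} 33 (1986).
\bibitem{PP18} B. M. P\"otscher and D. Preinerstorfer. Controlling the size of autocorrelation robust tests. \emph{J. Econometrics} 207 (2018).
\bibitem{PP19} B. M. P\"otscher and D. Preinerstorfer. Further results on size and power of heteroskedasticity and autocorrelation robust tests, with an application to trend testing. arXiv:1708.08688.
\bibitem{PP16} D. Preinerstorfer and B. M. P\"otscher. On size and power of heteroskedasticity and autocorrelation robust tests. \emph{Econometric Theory} 32 (2016).
\bibitem{RH} P. M. Robinson and F. J. Hidalgo. Time series regression with long-range dependence. \emph{Ann. Statist.} 25 (1997).
\bibitem{Shao} X. Shao. A generalized portmanteau test for independence between two stationary time series. \emph{Econometric Theory} 25 (2009).
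\bibitem{She} L. A. Shepp. A first passage problem for the Wiener process. \emph{Ann. Math. Statist.} 38 (1967).
\bibitem{Sze} G. Szeg\H o. \emph{Orthogonal Polynomials}, 4th ed. American Mathematical Society, 1975.
\bibitem{YZ} S. Yao and Y. Zhou. A spectral boundary for independence learnability. arXiv:2610.38999.
\bibitem{YS} A. E. Yuan and W. Shou. A rigorous and versatile statistical test for correlations between stationary time series. \emph{PLoS Biol.} 22 (2024).
\bibitem{Yule} G. U. Yule. Why do we sometimes get nonsense-correlations between time-series? \emph{J. Roy. Statist. Soc.} 89 (1926).
\end{thebibliography}

\end{document}
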